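\documentclass[aps,pra,onecolumn,nofootinbib,10pt]{revtex4-2}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage{dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Kr}{\mathsf{K}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

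\title{Perfect mixed-dimensional quantum codes: Attaining the Hamming bound beyond single errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Registers that combine qubits with larger qudits obey a quantum Hamming bound in which each error is charged the dimension of its support. We ask when a pure code attains this bound, that is, when it is perfect. For a constant prime-power local dimension, no perfect code corrects more than one error. We show that a second local dimension lifts this restriction: for every $t\ge2$ and infinitely many $n$, there is a perfect code on $n$ qubits and $L=O(n^{2t})$ qudits of dimension $2^t$ which corrects any $t$ qubit errors or any one qudit error. Our main theorem treats local dimensions that are powers of one prime $p$, with a correction threshold equal to the largest of them, $T=p^t$. If every smaller dimension that is present occurs often enough, and the number of parties of dimension $T$ exceeds a polynomial in the number of the others, then a perfect code exists if and only if the number of correctable errors is a power of $p$. We also prove that every pure stabilizer code over these dimensions with dimensional minimum distance greater than $T^2$ is a shortening of a perfect code. In the opposite direction, a mixed-dimensional Lloyd theorem shows that every perfect code in the qubit--qudit setting above, stabilizer or not, has $L=\Omega(n^{(t-1)/2})$. Finally, for qubits and ququarts with $T=4$, we determine which even numbers of qubits occur.
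\end{abstract}
\maketitle

\section{Introduction}

A register assembled from different kinds of hardware has parties of different dimensions, and repairing a large party costs more redundancy than repairing a small one. Ball and Zhang \cite{BallZhang} accounted for this by weighting each error with the dimension of its support. Gonz\'alez-Lociga and Ball \cite{GLB} developed the corresponding weight enumerators and derived several bounds, among them a mixed-dimensional quantum Hamming bound. A code that meets a Hamming bound is called perfect: its correctable errors use up the whole Hilbert space. Neither article asks whether the mixed-dimensional bound can be met.

The homogeneous theory gives little reason to expect many examples. The quantum Hamming bound \cite{EkertMacchiavello} is attained by the five-qubit code and by the quantum Hamming and twisted codes \cite{CRSS,BierbrauerEdel,Ketkar}, all of which correct a single error. Li and Xing \cite{LiXing}, following the classical argument of Tiet\"av\"ainen and van Lint, showed that for a prime-power local dimension every nontrivial pure perfect code has minimum distance three. Perfect quantum codes have recently been found for the Lee metric \cite{Lee}, which is a different error model.

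Classical codes over mixed alphabets have been studied for longer. Perfect codes of radius one arise from partitions of a group into subgroups \cite{HerzogSchonheim}, and Etzion and Greenberg \cite{EtzionGreenberg} found a family of radius two. These results use the ordinary Hamming weight. Bezzateev and Shekhunova \cite{Bezzateev} constructed codes that are perfect for a weighted Hamming metric, but their coordinates are all binary, so the weights are not tied to the alphabets. To our knowledge, the only quantum codes known to attain the bound of \cite{GLB} become single-error-correcting codes once some parties are grouped together.

Here we show that mixed-dimensional systems carry perfect codes that correct any prescribed number of errors on arbitrarily many small parties. Fix a prime $p$ and a threshold $T=p^t$ with $t\ge2$. Consider $n$ parties whose dimensions are powers of $p$ smaller than $T$, together with $L$ parties of dimension $T$. The code dimension is an integer, so a perfect code can exist only if the number of correctable errors is a power of $p$.

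The main result, Theorem \ref{thm:main}, states that this condition is also sufficient, provided that each smaller dimension that is present occurs at least $p^{16t^2}$ times and $L\ge Cn^{2t}$, where $C$ depends only on $p$ and $t$. The same method shows that every pure stabilizer code over these dimensions with dimensional minimum distance greater than $T^2$ is obtained from a perfect code by fixing the state of some parties (Theorem \ref{thm:embedding}). This is a quantum, multiple-error counterpart of a theorem of Avgustinovich and Krotov \cite{AvgustinovichKrotov} on classical single-error-correcting codes. When all the small parties have dimension $p$, the exponent of $n$ in the bound on $L$ is optimal up to a constant factor, even among non-stabilizer codes (Theorem \ref{thm:lower}).

The construction has three steps. First, we choose the syndromes of the small parties so that they satisfy a congruence forced by Lloyd's theorem. Second, we partition all the unused syndromes into subspaces, one for each large party. Third, we adjust the bases of these subspaces until the stabilizers commute. The second step belongs to the theory of partial spreads, where the congruence is a well-known necessary condition \cite{HKK}. We carry it out by absorption, a method of design theory that Keevash, Sah and Sawhney \cite{KSS} brought to subspaces. We prove the geometric statements in the form we need and claim no priority for them.

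The article proceeds as follows. Section \ref{sec:definitions} defines perfect codes and describes stabilizer codes through their syndromes. Section \ref{sec:lloyd} proves the mixed-dimensional Lloyd theorem. Section \ref{sec:tilings} supplies the geometric tools, and Section \ref{sec:existence} uses them to prove the existence and embedding theorems. Section \ref{sec:two} specializes to two local dimensions, where it bounds the number of large parties and treats qubits and ququarts in detail.

\section{Perfect codes and syndrome maps}\label{sec:definitions}

Let $\HH=\bigotimes_i\mathbb{C}^{D_i}$. A set $S$ of parties has dimension $\dim S=\prod_{i\in S}D_i$, and the \textit{dimensional weight} of an error is the dimension of its support \cite{BallZhang}. Let $\cQ\subseteq\HH$ be a code of dimension $K$ with projector $\Pi$. It is \textit{pure with dimensional minimum distance greater than $T^2$} if $\Pi E\Pi=0$ for every non-identity element $E$ of a tensor-product nice error basis whose dimensional weight is at most $T^2$.

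Such a code corrects all errors of dimensional weight at most $T$, and distinct basis errors of this kind map $\cQ$ to orthogonal subspaces. The number of these errors is
\begin{equation*}
\Vol=\sum_{S:\ \dim S\le T}\ \prod_{i\in S}(D_i^2-1).
\end{equation*}
The mixed-dimensional quantum Hamming bound \cite[Sec.~V\,B]{GLB} reads
\begin{equation}\label{eq:hamming}
K\cdot\Vol\le\dim\HH.
\end{equation}

\begin{definition}
A code is $T$-perfect if it is pure with dimensional minimum distance greater than $T^2$ and attains equality in Eq.~\eqref{eq:hamming}.
\end{definition}

\begin{notation}
The following conventions hold throughout.
\begin{itemize}
\item $p$ is a prime, $t\ge2$, $T=p^t$ and $k=2t$, so that $T^2=p^k$. We write $\omega=e^{2\pi \mathrm{i}/p}$.
\item Every local dimension has the form $D_i=p^{w_i}$ with $1\le w_i\le t$. The system consists of a nonempty set $I$ of parties, called the \textit{core}, and $L$ further parties of dimension $T$, called the \textit{large parties}.
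\item $\cP_i=\F_p^{2w_i}$ carries a symplectic form with symplectic basis $e_{i,j},f_{i,j}$ for $1\le j\le w_i$, and $\cP=\bigoplus_i\cP_i$. Regarding party $i$ as $w_i$ systems of dimension $p$, we use the Weyl operators $E_a$ with $a\in\cP$ as the error basis. They satisfy $E_aE_b=\omega^{\langle a,b\rangle}E_bE_a$.
\item The \textit{weight} of $a\in\cP$ is the dimensional weight of $E_a$. The \textit{ball} $\cB$ is the set of vectors of weight at most $T$, so $|\cB|=\Vol$. The corresponding objects for the core alone are $\cP_I$, $\cB_I$ and $\Vol_I$.
\item Vector spaces are finite-dimensional over $\F_p$ unless stated otherwise. We write $V^\times=V\setminus\{0\}$, and $V^\vee$ for the dual space. A $j$-subspace is a subspace of dimension $j$.
\end{itemize}
\end{notation}

A correctable error acts either within the core or on a single large party. Hence
\begin{equation*}
\Vol=\Vol_I+L(T^2-1).
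\end{equation*}

A \textit{stabilizer code} is a joint eigenspace of the operators $E_s$, where $s$ runs over an isotropic subspace $\cS\subseteq\cP$. Every such eigenspace has dimension $\dim\HH/|\cS|$, and $\Pi E_a\Pi=0$ exactly when $a\notin\cS^\perp$ \cite{CRSS,Ketkar}.

It is convenient to specify $\cS$ through a linear \textit{syndrome map} $\sigma:\cP\to V$. For $\lambda\in V^\vee$, define $s_\lambda\in\cP$ by $\langle s_\lambda,a\rangle=\lambda(\sigma(a))$ for all $a$, and set
\begin{equation*}
\beta(\sigma)=\sum_{i,j}\sigma(e_{i,j})\wedge\sigma(f_{i,j})\in\textstyle\bigwedge^2V.
\end{equation*}
The condition $\beta(\sigma)=0$ is a version of the usual geometric criterion for commutativity \cite{BallCentellesHuber}.

\begin{lemma}\label{lemma:stabilizer}
Suppose that $\Vol=p^r$ and that $\sigma:\cP\to\F_p^r$ is linear, vanishes on no nonzero vector of weight at most $T^2$, and satisfies $\beta(\sigma)=0$. Then $\cS=(\ker\sigma)^\perp$ is isotropic, and each of its joint eigenspaces is a $T$-perfect code.
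\end{lemma}

\begin{proof}
Two distinct vectors of $\cB$ differ by a nonzero vector of weight at most $T^2$. So $\sigma$ is injective on $\cB$, and it is surjective because $|\cB|=p^r$. It follows that $\cS=\{s_\lambda\}$ has $p^r$ elements. Expanding in the symplectic basis gives
\begin{equation*}
\langle s_\lambda,s_{\lambda'}\rangle=\sum_{i,j}\bigl[\lambda\sigma(e_{i,j})\,\lambda'\sigma(f_{i,j})-\lambda\sigma(f_{i,j})\,\lambda'\sigma(e_{i,j})\bigr],
\end{equation*}
which is the pairing of $\lambda\wedge\lambda'$ with $\beta(\sigma)=0$. Thus $\cS$ is isotropic. Its eigenspaces have dimension $\dim\HH/\Vol$, and they are pure with the required distance because $\cS^\perp=\ker\sigma$.
\end{proof}

\section{The mixed-dimensional Lloyd theorem}\label{sec:lloyd}

Before constructing perfect codes, we identify the congruence that the construction has to respect. For a set $S$ of parties, define the \textit{Lloyd function}
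\begin{equation*}
\Psi(S)=\sum_{R:\ \dim R\le T}(-1)^{|R\cap S|}\prod_{i\in R\setminus S}(D_i^2-1),
\end{equation*}
and let $\Psi_I$ be the same function for the core alone. In particular $\Psi(\emptyset)=\Vol$. A character of $\cP_i$ sums over $\cP_i^\times$ to $D_i^2-1$ if it is trivial, and to $-1$ otherwise. Therefore
\begin{equation}\label{eq:charsum}
\sum_{a\in\cB}\omega^{\langle s,a\rangle}=\Psi(\supp s),
\end{equation}
and likewise for the core. Separating the large parties gives
\begin{equation}\label{eq:split}
\Psi(S)=\Psi_I(S\cap I)+L(T^2-1)-T^2\,|S\setminus I|.
\end{equation}

The proof of the next theorem adapts the homogeneous argument of \cite{LiXing}. A classical Lloyd theorem for mixed alphabets is due to Heden \cite{Heden}.

\begin{theorem}\label{thm:lloyd}
Let $\Pi$ be the projector onto a $T$-perfect code, not necessarily a stabilizer code. Then $\Vol$ is a power of $p$, and $\Psi(\supp s)=0$ for every $s\ne0$ with $\Tr(E_s^\dagger\Pi)\ne0$. If $L\ge1$, then every $s$ with $\Tr(E_s^\dagger\Pi)\ne0$ satisfies
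\begin{equation}\label{eq:congruence}
\Psi_I(I\cap\supp s)\equiv\Vol_I\pmod{T^2}.
\end{equation}
\end{theorem}

\begin{proof}
Equality in Eq.~\eqref{eq:hamming} shows that $\Vol$ divides a power of $p$. The projectors $E_a\Pi E_a^\dagger$ with $a\in\cB$ are mutually orthogonal and their ranks add up to $\dim\HH$, so their sum is $\mathds{1}$. Writing $\Pi=\sum_sc_sE_s$ and using Eq.~\eqref{eq:charsum}, we obtain
\begin{equation*}
\sum_sc_s\,\Psi(\supp s)\,E_s=\mathds{1},
\end{equation*}
which proves the second claim.

If $L\ge1$, then $\Vol\ge T^2$, and so $T^2$ divides $\Vol=\Psi(\emptyset)$. Hence $\Psi(\supp s)\equiv\Psi(\emptyset)\pmod{T^2}$ whenever $c_s\ne0$. Substituting Eq.~\eqref{eq:split} on both sides gives Eq.~\eqref{eq:congruence}.
\end{proof}

This motivates a condition that refers to the core alone and involves no commutation requirement.

\begin{definition}\label{def:admissible}
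A linear map $\sigma_0:\cP_I\to V_0$ is admissible if
\begin{enumerate}
\item it vanishes on no nonzero vector of weight at most $T^2$, and
\item $\Psi_I(\supp s_\lambda)\equiv\Vol_I\pmod{T^2}$ for every $\lambda\in V_0^\vee$.
\end{enumerate}
\end{definition}

\section{Tilings of the syndrome space}\label{sec:tilings}

In a perfect stabilizer code, the syndromes of each large party form a $k$-subspace, and these subspaces partition the nonzero syndromes that the ball of the core leaves unused. In this section we construct such partitions. We need three lemmas: one gives the standard partitions, one solves the problem with signed multiplicities, and one removes the signs.

A \textit{point set} is a subset of $V^\times$ that is closed under multiplication by nonzero scalars. A \textit{tiling} of a point set is a partition of it into sets $U^\times$, where the \textit{tiles} $U$ are $k$-subspaces. We write $[X]$ for the indicator function of a set $X$, restricted to $V^\times$. A function $f:V^\times\to\Z$ that is invariant under nonzero scalars is \textit{divisible} if
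\begin{equation*}
\sum_{x\in V^\times}f(x)\bigl(\omega^{\lambda(x)}-1\bigr)\equiv0\pmod{p^k}\qquad\text{for all }\lambda\in V^\vee.
\end{equation*}
The sum is an integer because of the invariance. A point set is divisible if its indicator function is. Such sets are called $p^{k-1}$-divisible in \cite{HKK}. For example, $W^\times$ is divisible whenever $\dim W\ge k$.

\subsection{Standard and signed tilings}

The first lemma is classical \cite{Beutelspacher}.

\begin{lemma}\label{lemma:standard}
Let $Y\subseteq W$ be subspaces such that $k$ divides $\dim W-\dim Y$ and either $Y=0$ or $\dim Y\ge k$. Then $W\setminus Y$ has a tiling. The tiling can be chosen to contain any given $k$-subspace $U\subseteq W$ with $U\cap Y=0$.
\end{lemma}

\begin{proof}
Give $W/Y$ the structure of a vector space over $\F_{p^k}$. Its one-dimensional subspaces over that field tile $(W/Y)^\times$, and after applying an $\F_p$-linear automorphism we may assume that the image of $U$ is one of them. This settles the case $Y=0$.

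Otherwise, taking preimages reduces the problem to $W=U\oplus Y$. Identify $Y$ with a finite field and choose a linear injection $\iota:U\to Y$. The subspaces $\{u+c\,\iota(u):u\in U\}$ with $c\in Y$ tile $W\setminus Y$, and $c=0$ gives $U$.
\end{proof}

The second lemma is closely related to Sin's computation of the elementary divisors of point--subspace incidence matrices \cite{Sin}. Its proof uses the group-ring filtration familiar from the theory of divisible codes \cite{Ward}. We write $\theta_j=(p^j-1)/(p-1)$.

\begin{lemma}\label{lemma:signed}
Let $\dim V\ge k+1$, and let $f$ be a divisible function such that $p^k-1$ divides $\sum_xf(x)$. Then $f$ is an integer combination of the functions $[U]$ with $\dim U=k$.
\end{lemma}

\begin{proof}
We may assume $f\neq 0$. Let $\Lambda$ be the group of these integer combinations. We will show that $(p^k-1)f$ and $p^{k-1}f$ both lie in $\Lambda$, which suffices because the two factors are coprime.

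Set $f(0)=-\sum_{x\ne0}f(x)$ and regard $f$ as the element $\sum_xf(x)g^x$ of the group ring $\Z[V]$. By divisibility, every character $g^x\mapsto\omega^{\lambda(x)}$ sends $f$ to a multiple of $p^k$, which we denote by $\hat f(\lambda)$. Choose a basis $(x_i)$ of $V$ and put $y_i=g^{x_i}-1$. Then
\begin{equation*}
f=\sum_\alpha c_\alpha y^\alpha,\qquad c_\alpha\in\Z,\quad 0\le\alpha_i\le p-1.
\end{equation*}
Let $\nu$ be the least value of $(p-1)v_p(c_\alpha)+|\alpha|$, where $v_p$ is the $p$-adic valuation.

In $\Z[\omega]$, the element $\pi=\omega-1$ generates a prime ideal with residue field $\F_p$, and $p$ is a unit times $\pi^{p-1}$. A character sends $y_i$ to $\pi$ times an element congruent to $\lambda(x_i)$ modulo $\pi$. Hence $\pi^{-\nu}\hat f(\lambda)$ reduces modulo $\pi$ to a polynomial in the values $\lambda(x_i)$, whose monomials are indexed by the $\alpha$ that attain $\nu$. This polynomial is nonzero and has degree less than $p$ in each variable, so it is nonzero at some $\lambda$. It follows that $\nu\ge k(p-1)$, that is,
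\begin{equation}\label{eq:valuation}
v_p(c_\alpha)+\lfloor|\alpha|/(p-1)\rfloor\ge k\qquad\text{for all }\alpha.
\end{equation}

Let $\mathfrak a$ be the ideal generated by the $y_i$. Let $J$ be the ideal generated by the elements $\ell_x=\sum_{c\in\F_p}g^{cx}$ with $x\in V$, and note that $\ell_0=p$. For $x=\sum_i\xi_ix_i$ we have
\begin{equation*}
\ell_x\equiv(g^x-1)^{p-1}\equiv\Bigl(\sum_i\xi_iy_i\Bigr)^{p-1}\pmod{(p)+\mathfrak a^p}.
\end{equation*}
Since $(p-1)!$ is invertible modulo $p$, polarization shows that these powers span all forms of degree $p-1$ in the $y_i$ modulo $p$. Thus $\mathfrak a^{p-1}\subseteq J+\mathfrak a^p$. Iterating this inclusion, and using that $\mathfrak a$ is nilpotent modulo $p$, gives $\mathfrak a^{p-1}\subseteq J$. Eq.~\eqref{eq:valuation} now shows that $f\in J^k$.

As a group, $J^k$ is spanned by the products $g^a\ell_{z_1}\cdots\ell_{z_k}$. Such a product is $p^{k-\dim U}$ times the indicator function of $a+U$, where $U$ is the span of $z_1,\dots,z_k$. The sum of the indicator functions of $ca+U$ over $c\in\F_p^\times$ restricts on $V^\times$ to $(p-1)[U]$ if $a\in U$, and to $[U+\F_pa]-[U]$ otherwise. Because $f$ is invariant under scalars, we conclude that $(p-1)f$ is an integer combination of functions
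\begin{equation*}
p^{k-j}[U]\quad(\dim U=j\le k)\qquad\text{and}\qquad[W]\quad(\dim W=k+1).
\end{equation*}

For $U\subseteq W$ of these dimensions, counting the hyperplanes of $W$ that contain $U$ and a given vector yields
\begin{equation}\label{eq:hyperplanes}
\sum_{\substack{U\subseteq H\subseteq W\\ \dim H=k}}[H]=p^{k-j}[U]+\theta_{k-j}[W].
\end{equation}
The case $j=0$ gives $\theta_k[W]\in\Lambda$, and then the general case gives $\theta_kp^{k-j}[U]\in\Lambda$. Hence $(p^k-1)f=\theta_k(p-1)f\in\Lambda$.

Finally, any two $1$-subspaces $U$ and $U'$ lie in a common $(k+1)$-subspace, so Eq.~\eqref{eq:hyperplanes} gives $p^{k-1}([U]-[U'])\in\Lambda$. By the hypothesis on $\sum_{x\ne0}f(x)$, we can subtract a multiple of one $k$-subspace from $f$ so that its values on $V^\times$ sum to zero. The result is an integer combination of such differences $[U]-[U']$, and therefore $p^{k-1}f\in\Lambda$.
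\end{proof}

\subsection{Absorption}

\begin{lemma}\label{lemma:absorber}
Let $X$ and $X'$ be disjoint point sets in $V$ such that
\begin{equation*}
[X]-[X']=\sum_{j=1}^h\varepsilon_j[U_j],\qquad\varepsilon_j=\pm1,\quad\dim U_j=k,
\end{equation*}
where the $U_j$ need not be distinct. Then there are a space $V'\supseteq V$ and a point set $G\subseteq V'\setminus V$ with $|G|\le h(p^{k^2}+p^{3k})$ such that $G\cup X$ and $G\cup X'$ both have tilings.
\end{lemma}

\begin{proof}
Call an index $j$ positive or negative according to the sign $\varepsilon_j$. For each $1$-subspace $x$ of $V$, match the positive indices $i$ with $x\subseteq U_i$ to the negative indices $j$ with $x\subseteq U_j$, as far as possible. One positive index is left over if $x^\times\subseteq X$, one negative index is left over if $x^\times\subseteq X'$, and none is left over otherwise. We call $(x,i,j)$ a matched triple if $i$ and $j$ are matched at $x$.

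Let $M$ be a space whose basis consists of a vector $u_0$, a group of $k-1$ vectors for each index $j$, and a vector $u_{ij}$ for each positive $i$ and negative $j$. Let $M_j$ be the span of $u_0$ and the $j$-th group, and let $M_{ij}=M_i+M_j+\F_pu_{ij}$. These spaces have dimensions $k$ and $2k$. Put $V'=V\otimes M$ and identify $V$ with $V\otimes u_0$. For each index $j$, each $1$-subspace $x\subseteq U_j$ and each matched triple, define
\begin{equation*}
G_j=(U_j\otimes M_j)\setminus V,\qquad
R_{x,j}=(x\otimes M_j)\setminus V,\qquad
G_{x,i,j}=(x\otimes M_{ij})\setminus\bigl((x\otimes M_i)\cup(x\otimes M_j)\bigr).
\end{equation*}
For fixed $j$, the sets $R_{x,j}$ are disjoint subsets of $G_j$.

The sets $G_j$ are pairwise disjoint, because distinct spaces $V\otimes M_j$ intersect in $V$. An element of $G_{x,i,j}$ is a nonzero pure tensor $v\otimes u$, where $u$ involves either $u_{ij}$ or both the $i$-th and the $j$-th group. It therefore determines $x$, $i$ and $j$, and it lies in no $V\otimes M_l$. So the sets $G_j$ and $G_{x,i,j}$ are all disjoint from each other and from $V$. Let $G$ be their union. There are at most $hp^k$ matched triples, which gives the bound on $|G|$.

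The following sets have tilings.
\begin{enumerate}
\item The set $G_j$, by Lemma \ref{lemma:standard} with dimensions $k^2$ and $k$.
\item The set $G_j\setminus\bigcup_xR_{x,j}$. Indeed, identifying $M_j$ with $\F_{p^k}$ makes $U_j\otimes M_j$ a vector space over that field. The spaces $x\otimes M_j$ are among its one-dimensional subspaces, and together they contain $U_j\otimes u_0$. The remaining one-dimensional subspaces form the tiling.
\item The set $G_{x,i,j}\cup R_{x,i}=(x\otimes M_{ij})\setminus(x\otimes M_j)$, by Lemma \ref{lemma:standard} with dimensions $2k$ and $k$. The same holds for $G_{x,i,j}\cup R_{x,j}$.
\item The set $x^\times\cup R_{x,j}=(x\otimes M_j)^\times$, which comes from a single tile.
\end{enumerate}
To tile $G\cup X$, use item 1 for every negative index and item 2 for every positive index. What remains is $X$, the sets $G_{x,i,j}$, and the sets $R_{x,i}$ with $i$ positive. Use item 3 when $i$ is matched at $x$, and item 4 when $i$ is left over at $x$. This covers the remainder exactly once. Exchanging the roles of the two signs gives a tiling of $G\cup X'$.
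\end{proof}

\subsection{Tiling the complement of a divisible set}

We now combine the lemmas. The last conclusion below is the one that will let us make the stabilizers commute.

\begin{proposition}\label{prop:tiling}
For every $\rho$ there is a constant $C_1=C_1(p,k,\rho)$ with the following property. Let $X\subseteq V_0^\times$ be a disjoint union of $m\ge1$ nonempty divisible point sets, each spanning a subspace of dimension at most $\rho$, and let $\Gamma\subseteq V_0^\times$. Suppose that
\begin{equation*}
p^r\ge C_1(m^2+|\Gamma|)\qquad\text{and}\qquad p^r\equiv|X|+1\pmod{p^k-1},
\end{equation*}
and put $V=\F_p^r$. Then there exist
\begin{enumerate}
\item a linear map $\varphi:V_0\to V$ that is injective on $X\cup\{0\}$ and vanishes nowhere on $\Gamma$,
\item a tiling of $V^\times\setminus\varphi(X)$, and
\item distinct tiles $U_l$ of this tiling and vectors $a_l,b_l\in U_l$, for $1\le l\le\binom r2$, such that the products $a_l\wedge b_l$ form a basis of $\bigwedge^2V$.
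\end{enumerate}
\end{proposition}

\begin{proof}
All implied constants depend only on $p$, $k$ and $\rho$. Write $r=\kappa k+z$ with $k\le z<2k$, let $Z$ be a space of dimension $z$, and put $V_1=V_0\oplus Z$. Then $|Z^\times|\equiv|X|\pmod{p^k-1}$. The plan is to tile the complement of a copy of $Z$ and then to exchange $Z^\times$ for $X$.

\textit{The absorber.} Fix a $(k+1)$-subspace $W\subseteq V_1$, and note that $|W^\times|\equiv p-1\pmod{p^k-1}$. Let $X_0=Z^\times$ and let $X_1,\dots,X_m$ be the given pieces of $X$. For each $j$, choose $0\le c_j<\theta_k$ with $c_j\equiv|X_j|/(p-1)\pmod{\theta_k}$. Lemma \ref{lemma:signed} applies to $[X_j]-c_j[W]$ inside the span of $X_j\cup W$. This span has bounded dimension, so up to isomorphism only boundedly many such functions occur, and each is a signed sum of $O(1)$ $k$-subspaces.

The integer $c_1+\dots+c_m-c_0$ is $O(m)$ and is divisible by $\theta_k$. Moreover, $\theta_k[W]$ is the sum of the hyperplanes of $W$. Hence $[X]-[Z^\times]$ is a signed sum of $O(m)$ $k$-subspaces. Lemma \ref{lemma:absorber} gives $V_2\supseteq V_1$ and $G\subseteq V_2\setminus V_1$ with $|G|=O(m)$, a tiling $\cT$ of $G\cup X$, and a tiling $\cT'$ of $G\cup Z^\times$.

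\textit{The map $\varphi$.} Let $F=\F_{p^k}$. The subspace $Z$ and the tiles of $\cT$ intersect pairwise in $0$. The same is therefore true of the $F$-subspaces $Z\otimes F$ and $U\otimes F$, for $U\in\cT$, of $V_2\otimes F$. Their union $\Omega$ has size $O(m)$ and contains $G\cup X\cup Z$, where we identify $V_2$ with $V_2\otimes1$.

A uniformly random $F$-linear map $V_2\otimes F\to F^\kappa$ vanishes on a given nonzero vector with probability $p^{-\kappa k}$. For large $C_1$ we have $p^{\kappa k}>|\Omega|^2+|\Gamma|$. So some such map $\varphi$ is injective on $\Omega$ and vanishes nowhere on $\Gamma$. We identify $V$ with $F^\kappa\oplus Y$, where $\dim Y=z$, and write $\bar a$ for the component of $a\in V$ in $F^\kappa$.

\textit{The pairs $a_l,b_l$.} We choose the pairs one at a time, together with the spaces $W_l=F\bar a_l+F\bar b_l$. At step $l\le\binom r2$, let
\begin{equation*}
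\Omega_l=\varphi(\Omega)\cup W_1\cup\dots\cup W_{l-1},\qquad\text{so that}\qquad|\Omega_l|=O(m+r^2).
\end{equation*}
There is a nonzero alternating form $\alpha$ on $V$ that vanishes on all earlier pairs. For independent uniform $a,b\in V$, we have $\alpha(a,b)\ne0$ with probability at least $(1-p^{-2})(1-p^{-1})\ge3/8$.

Every nontrivial $F$-linear combination of $\bar a$ and $\bar b$ is uniform in $F^\kappa$. The probability that one of them lies in $\Omega_l$ is thus at most $p^{2k}|\Omega_l|/p^{\kappa k}$, which is less than $3/8$ for large $C_1$. Since $0\in\Omega_l$, we can therefore choose $a_l,b_l$ so that $a_l\wedge b_l$ is independent of the earlier products, $W_l$ has dimension two over $F$, and $W_l\cap\Omega_l=\{0\}$. Choose a $k$-subspace $U_l\subseteq W_l\oplus Y$ that contains $a_l,b_l$ and satisfies $U_l\cap Y=0$.

\textit{The tiling.} The $F$-subspaces $\varphi(Z\otimes F)$, $\varphi(U\otimes F)$ and $W_l$ intersect pairwise in $0$. Adding all one-dimensional $F$-subspaces that lie in none of them, we obtain a family that partitions $(F^\kappa)^\times$. Consequently $V\setminus\varphi(Z)$ is the disjoint union of
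\begin{equation*}
\bigl(\varphi(Z\otimes F)\oplus Y\bigr)\setminus\varphi(Z)\qquad\text{and the sets}\qquad(W'\oplus Y)\setminus Y,
\end{equation*}
where $W'$ runs over the other members of the family. In each case the removed subspace has dimension $z\ge k$ and codimension divisible by $k$, so Lemma \ref{lemma:standard} gives a tiling. We require it to contain $\varphi(U)$ when $W'=\varphi(U\otimes F)$, and $U_l$ when $W'=W_l$.

We have now tiled $V\setminus\varphi(Z)$, and the tiles in $\varphi(\cT)$ cover exactly $\varphi(G\cup X)$. Replace them by the tiles in $\varphi(\cT')$, which cover exactly $\varphi(G\cup Z^\times)$. The result is a tiling of $V^\times\setminus\varphi(X)$ that still contains every $U_l$.
\end{proof}

\section{Existence of perfect codes}\label{sec:existence}

With the tilings available, we return to quantum codes. We first show that every admissible map can be completed to a perfect code, and then construct admissible maps.

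\subsection{Completing a core}

If $\sigma_0$ is admissible, then it is injective on $\cB_I$. The point set $X=\sigma_0(\cB_I\setminus\{0\})$ thus has $\Vol_I-1$ elements. By Eq.~\eqref{eq:charsum}, the second condition of Definition \ref{def:admissible} says exactly that $X$ is divisible.

\begin{lemma}\label{lemma:completion}
Let $\sigma_0:\cP_I\to V_0$ be admissible, and suppose that $X=\sigma_0(\cB_I\setminus\{0\})$ splits into $m$ pieces as in Proposition \ref{prop:tiling}. Let $\Gamma\subseteq V_0^\times$ contain $\sigma_0(a)$ for every nonzero $a\in\cP_I$ of weight at most $T^2$. If
\begin{equation*}
\Vol_I+L(T^2-1)=p^r\ge C_1(m^2+|\Gamma|),
\end{equation*}
then some map $\sigma:\cP\to\F_p^r$ satisfies the hypotheses of Lemma \ref{lemma:stabilizer}. Its restriction to $\cP_I$ is $\varphi\circ\sigma_0$, for a linear map $\varphi$ that vanishes nowhere on $\Gamma$.
\end{lemma}

\begin{proof}
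Apply Proposition \ref{prop:tiling}. The tiling has $(p^r-\Vol_I)/(T^2-1)=L$ tiles, and we assign one to each large party. Define $\sigma$ to be $\varphi\circ\sigma_0$ on the core, and an isomorphism from $\cP_i$ onto the assigned tile for each large party $i$. Then $\sigma$ maps $\cB$ bijectively onto $\F_p^r$.

Let $a\ne0$ have weight at most $T^2$. If $a$ is supported in the core, then $\sigma(a)\ne0$ by the choice of $\Gamma$. Otherwise $a$ has a nonzero component on a large party, and the rest of $a$ has weight at most $T$. In that case $a$ is a difference of two distinct vectors of $\cB$, and again $\sigma(a)\ne0$. This holds for every choice of the isomorphisms.

It remains to arrange that $\beta(\sigma)=0$. Let $i$ be the party assigned to $U_l$. Since $t\ge2$, we may choose its isomorphism so that $\sigma(e_{i,1})=a_l$ and $\sigma(e_{i,2})=b_l$. For any $c_l\in\F_p$, the replacement
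\begin{equation*}
\sigma(f_{i,1})\longmapsto\sigma(f_{i,1})+c_lb_l
\end{equation*}
gives another isomorphism onto $U_l$ and adds $c_l\,a_l\wedge b_l$ to $\beta(\sigma)$. The tiles $U_l$ are distinct, so the $c_l$ can be chosen independently. As the products $a_l\wedge b_l$ form a basis of $\bigwedge^2\F_p^r$, one choice makes $\beta(\sigma)$ vanish.
\end{proof}

It follows that, for a fixed core and many large parties, commutativity imposes no further restriction.

\begin{theorem}\label{thm:criterion}
Fix a core $I$. If a $T$-perfect stabilizer code exists for some $L\ge1$, then $I$ has an admissible map. Conversely, if $I$ has an admissible map, then a $T$-perfect stabilizer code exists for every sufficiently large $L$ such that $\Vol_I+L(T^2-1)$ is a power of $p$.
\end{theorem}

\begin{proof}
Given a perfect code with stabilizer $\cS$, define $\sigma_0:\cP_I\to\cS^\vee$ by $a\mapsto\langle\cdot,a\rangle$. Purity gives the first condition of Definition \ref{def:admissible}. The vectors $s_\lambda$ are the restrictions to $I$ of the elements $s\in\cS$. These satisfy $\Tr(E_s^\dagger\Pi)\ne0$, so Theorem \ref{thm:lloyd} gives the second condition. The converse follows from Lemmas \ref{lemma:completion} and \ref{lemma:stabilizer} with $m=1$, $\rho=\dim V_0$ and $\Gamma=V_0^\times$.
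\end{proof}

\subsection{Sufficiency of the integrality condition}

Admissible maps can be built from Reed--Muller codes. We use the Ax--Katz theorem \cite{Katz}: for nonconstant polynomials of degrees $\delta_1,\dots,\delta_\nu$ in $N>\sum_j\delta_j$ variables over $\F_p$, the number of common zeros in $\F_p^N$ is divisible by $p^{\lceil(N-\sum_j\delta_j)/\max_j\delta_j\rceil}$.

\begin{lemma}\label{lemma:blocks}
Let $h\ge1$ and $\ell\in\{p^{2kh},p^{2kh}-1\}$. On a block of $\ell$ parties of dimension $d=p^w\le T$, there is a linear syndrome map $\tau$ with the following properties.
\begin{enumerate}
\item It vanishes on no nonzero vector supported on at most $h$ parties.
\item Let $\Sigma_j$ be the set of vectors supported on exactly $j$ parties. For every $j$ and every linear functional $\lambda$,
\begin{equation*}
\sum_{a\in\Sigma_j}\omega^{\lambda(\tau(a))}\equiv|\Sigma_j|\pmod{p^k}.
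\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Label the parties by the points $z\in\F_p^{2kh}$, omitting $z=0$ if $\ell=p^{2kh}-1$. Define
\begin{equation*}
\tau\bigl((a_z)_z\bigr)=\Bigl(\sum_zz^\alpha a_z\Bigr)_\alpha,
\end{equation*}
where $z^\alpha$ runs over the monomials of degree at most $h$. If $z=0$ is omitted, we also omit the constant monomial.

Consider at most $h$ labels and single out one of them. A product of at most $h-1$ affine functions is nonzero at this label and vanishes at the others. If $z=0$ is omitted, we multiply by a linear function that is nonzero at the chosen label, which removes the constant term. In both cases we obtain a combination of the permitted monomials, and this proves the first property.

On party $z$, the functional $\lambda\circ\tau$ has as its coefficients the values at $z$ of $2w\le k$ polynomials of degree at most $h$. The number of their common zeros in $\F_p^{2kh}$ is divisible by $p^k$. This follows from the Ax--Katz theorem after discarding zero polynomials, and it is trivial if none remains or if one is a nonzero constant. An omitted point $z=0$ is always a common zero. So in both cases $x=|\supp s_\lambda|$ is divisible by $p^k$.

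The sum in the second property is the coefficient of $y^j$ in
\begin{equation}\label{eq:generating}
\bigl(1+(d^2-1)y\bigr)^{\ell-x}(1-y)^x.
\end{equation}
The two linear factors are congruent modulo $p$, so their $x$-th powers are congruent modulo $p^k$. Thus the coefficient is congruent to $\binom\ell j(d^2-1)^j=|\Sigma_j|$.
\end{proof}

\begin{theorem}\label{thm:main}
For every prime $p$ and every $t\ge2$ there is a constant $C=C(p,t)$ with the following property. Let $T=p^t$, and let $\HH$ consist of
\begin{enumerate}
\item $n\ge1$ parties with dimensions in $\{p,p^2,\dots,p^{t-1}\}$, where every dimension that occurs does so at least $p^{16t^2}$ times, and
\item $L\ge Cn^{2t}$ parties of dimension $T$.
\end{enumerate}
Then $\HH$ contains a $T$-perfect code if and only if $\Vol$ is a power of $p$. In that case it contains a $T$-perfect stabilizer code.
\end{theorem}

\begin{proof}
Necessity is part of Theorem \ref{thm:lloyd}. For sufficiency, let the core consist of the $n$ smaller parties. Every integer that is at least $p^{4k^2}=p^{16t^2}$ is a sum of terms equal to $p^{2k^2}$ or $p^{2k^2}-1$. We can therefore split the core into blocks as in Lemma \ref{lemma:blocks}, with $h=k$. Let $\sigma_0$ be the direct sum of their maps $\tau$. A vector of weight at most $T^2=p^k$ involves at most $k$ parties, so $\sigma_0$ satisfies the first condition of Definition \ref{def:admissible}.

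Classify the nonzero vectors of $\cB_I$ by the number of parties that they involve in each block. Every class is a product of sets $\Sigma_j$, one for each block. The character sum over a class is the product of the sums over its factors, and so it is congruent to the size of the class modulo $p^k$. Hence $\sigma_0$ maps each class bijectively onto a divisible point set. These point sets are disjoint, so their union is divisible and $\sigma_0$ is admissible.

A vector of $\cB_I$ involves at most $t$ parties. Thus there are $m\le(n+1)^t$ classes. Each of them involves at most $t$ blocks, so its image spans a subspace of dimension at most $\rho=tk\,p^{2k^2}$. Let $\Gamma$ be the image of the nonzero core vectors of weight at most $T^2$, so that $|\Gamma|\le(nT^2+1)^{2t}$. For large $C$ we have
\begin{equation*}
\Vol\ge L\ge Cn^{2t}\ge C_1(m^2+|\Gamma|),
\end{equation*}
and Lemmas \ref{lemma:completion} and \ref{lemma:stabilizer} give the code.
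\end{proof}

\begin{remark}\label{remark:nonempty}
The integrality condition can be met for every choice of smaller dimensions. If all their multiplicities are divisible by $t!\,(T^2-1)$, then so is each numerator of the binomial coefficients that count the nonempty supports in $\cB_I$, and hence $\Vol_I\equiv1\pmod{T^2-1}$. Then $L=(p^r-\Vol_I)/(T^2-1)$ is an integer whenever $k$ divides $r$, and the first such $L$ above $Cn^{2t}$ is $O(n^{2t})$. In particular, for every prime power $q$ and every $e\ge2$, there are $q^e$-perfect codes in $(\mathbb{C}^q)^{\otimes n}\otimes(\mathbb{C}^{q^e})^{\otimes L}$ with $n$ arbitrarily large. They correct any $e$ errors on the first $n$ parties.
\end{remark}

\subsection{Embedding in a perfect code}

The freedom in the choice of the core is large enough to accommodate any pure stabilizer code of the right distance.

\begin{theorem}\label{thm:embedding}
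Let $T=p^t$ with $t\ge2$. Let $\cQ_0\subseteq\HH_0$ be a pure stabilizer code with dimensional minimum distance greater than $T^2$, whose local dimensions are powers of $p$ not exceeding $T$. Then there are a system $\HH_1$, a state $\ket\chi\in\HH_1$ and a $T$-perfect stabilizer code $\cQ\subseteq\HH_0\otimes\HH_1$ such that
\begin{equation*}
\cQ_0=\bigl\{\ket\psi\in\HH_0:\ \ket\psi\otimes\ket\chi\in\cQ\bigr\}.
\end{equation*}
Every local dimension of $\HH_1$ either occurs in $\HH_0$ or equals $T$.
\end{theorem}

\begin{proof}
Let $I_0$ be the set of parties of $\HH_0$, let $\cS_0\subseteq\cP_{I_0}$ be the stabilizer of $\cQ_0$, and let $N_0$ be its symplectic complement in $\cP_{I_0}$. By purity, $N_0$ contains no nonzero vector of weight at most $T^2$.

Put $h=|I_0|+k$. For each dimension occurring in $I_0$, enlarge the set of parties of that dimension to a block of size $p^{2kh}$. Let the core $I$ be the union of these blocks, and let $\tau$ be the direct sum of their maps from Lemma \ref{lemma:blocks}. Define $\sigma_0$ as $\tau$ followed by the quotient by $\tau(N_0)$, so that $\ker\sigma_0=\ker\tau+N_0$.

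Suppose that $a\in\ker\sigma_0$ involves at most $k$ parties outside $I_0$, and write $a=a'+a''$ with $a'\in\ker\tau$ and $a''\in N_0$. Then $a'$ involves at most $h$ parties, so $a'=0$ and $a\in N_0$. This proves the first condition of Definition \ref{def:admissible}, and it also shows that $\ker\sigma_0\cap\cP_{I_0}=N_0$. Every functional of $\sigma_0$ is a functional of $\tau$. Splitting $\cB_I$ into products of sets $\Sigma_j$, as in the proof of Theorem \ref{thm:main}, therefore gives the second condition.

We also need $\Vol_I$ to be congruent to a power of $p$ modulo $T^2-1$. To ensure this, add to the core further blocks from Lemma \ref{lemma:blocks}, with $h=k$ and with the same local dimensions, until every multiplicity is divisible by $t!\,(T^2-1)$. Replace $\sigma_0$ by its direct sum with their maps. All the properties just proved are preserved, and now $\Vol_I\equiv1\pmod{T^2-1}$ as in Remark \ref{remark:nonempty}.

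Apply Lemma \ref{lemma:completion} with $m=1$, $\rho=\dim V_0$, $\Gamma=V_0^\times$ and a large multiple $r$ of $k$. Then $\varphi$ is injective, and so $\ker\sigma\cap\cP_{I_0}=N_0$. Equivalently, the projection of $\cS=(\ker\sigma)^\perp$ onto $\cP_{I_0}$ is $\cS_0$. Since $\cS$ and $\cS_0$ are both isotropic, so is the projection $\cS_1$ of $\cS$ onto the parties outside $I_0$, which form $\HH_1$.

Let $\ket\chi$ be a joint eigenvector of the operators $E_s$ with $s\in\cS_1$. Then $\cQ_0\otimes\ket\chi$ lies in a joint eigenspace $\cQ$ of $\cS$, and $\cQ$ is $T$-perfect by Lemma \ref{lemma:stabilizer}. Conversely, suppose that $\ket\psi\otimes\ket\chi\in\cQ$. Every element of $\cS_0$ is the projection of an element of $\cS$, so the corresponding operator acts on $\ket\psi$ by the same scalar as on $\cQ_0$. Hence $\ket\psi\in\cQ_0$.
\end{proof}

\begin{example}
The $[\![23,1,7]\!]$ quantum Golay code is pure, with dimensional minimum distance $2^7>8^2$. Unlike its classical parent, it is not perfect. By Theorem \ref{thm:embedding}, it is a shortening of an $8$-perfect code on qubits and eight-level systems.
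\end{example}

\section{Systems with two local dimensions}\label{sec:two}

We now take $\HH=(\mathbb{C}^p)^{\otimes n}\otimes(\mathbb{C}^T)^{\otimes L}$ with $n,L\ge1$, the core being the first $n$ parties. The case $L=0$ is excluded by \cite{LiXing}. The necessary conditions in this section apply to all perfect codes, stabilizer or not.

The function $\Psi_I(S)$ depends only on $x=|S|$, and we write it as
\begin{equation*}
\Psi_I(x)=\sum_{j=0}^t\Kr_j(x).
\end{equation*}
Here $\Kr_j(x)$ is the Krawtchouk polynomial, that is, the coefficient of $y^j$ in Eq.~\eqref{eq:generating} with $d=p$ and $\ell=n$. Equivalently, $\Psi_I(x)$ is the coefficient of $y^t$ in the power series
\begin{equation}\label{eq:lloydgf}
\bigl(1+(p^2-1)y\bigr)^{n-x}(1-y)^{x-1}.
\end{equation}
Let $\mathbb{E}$ denote the mean over the binomial distribution of $x$ with parameters $n$ and $1-p^{-2}$. The Krawtchouk polynomials satisfy $\mathbb{E}[\Kr_i\Kr_j]=\delta_{ij}\Kr_j(0)$.

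\begin{lemma}\label{lemma:moments}
For a $T$-perfect code in $\HH$, put
\begin{equation*}
\mu(x)=\frac1{K\dim\HH}\sum_{s:\ |I\cap\supp s|=x}|\Tr(E_s^\dagger\Pi)|^2.
\end{equation*}
Then $\sum_x\mu(x)g(x)=\mathbb{E}[g]$ for every polynomial $g$ of degree at most $2t$. The term $s=0$ contributes $1/\Vol$ to $\mu(0)$.
\end{lemma}

\begin{proof}
The mixed-dimensional MacWilliams identity \cite[Sec.~IV\,B]{GLB}, applied to the multiset of $j$ copies of $p$, reads
\begin{equation*}
\sum_{a\in\cP_I:\ |\supp a|=j}\Tr(E_a\Pi E_a^\dagger\Pi)=K\sum_x\mu(x)\Kr_j(x).
\end{equation*}
The left-hand side is $K$ for $j=0$, and by purity it vanishes for $1\le j\le\min(n,2t)$. This proves the claim for these $\Kr_j$, which span the polynomials of degree at most $2t$ as functions on $\{0,\dots,n\}$. The term $s=0$ equals $K/\dim\HH=1/\Vol$.
\end{proof}

\subsection{The number of large parties}

Our codes use many more large parties than small ones. For $t\ge4$ and large $n$, the next theorem shows that this is unavoidable. The passage from Lloyd polynomials to Hermite polynomials in its proof was used by Bannai \cite{Bannai} for classical perfect codes.

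\begin{theorem}\label{thm:lower}
For every prime $p$ and every $t\ge2$ there are constants $c,C'>0$ with the following properties.
\begin{enumerate}
\item For infinitely many $n$, there is a $p^t$-perfect code in $(\mathbb{C}^p)^{\otimes n}\otimes(\mathbb{C}^{p^t})^{\otimes L}$ with $1\le L\le C'n^{2t}$.
\item Every $p^t$-perfect code in $(\mathbb{C}^p)^{\otimes n}\otimes(\mathbb{C}^{p^t})^{\otimes L}$ with $L\ge1$ has $L\ge c\,n^{(t-1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Theorem \ref{thm:main} and Remark \ref{remark:nonempty}. For the second, we may assume that $n$ is large. Let $\mathcal X$ be the set of values $|I\cap\supp s|$ taken by the vectors $s\ne0$ with $\Tr(E_s^\dagger\Pi)\ne0$. Theorem \ref{thm:lloyd} and Eq.~\eqref{eq:split} give
\begin{equation}\label{eq:small}
|\Psi_I(x)|\le LT^2\qquad\text{for all }x\in\mathcal X.
\end{equation}
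If $0\in\mathcal X$, we are done, because $\Psi_I(0)\ge\binom nt$. So assume that $0\notin\mathcal X$.

We claim that $|\mathcal X|\ge t+1$. Otherwise, $g(x)=\prod_{a\in\mathcal X}(x-a)$ has degree at most $t$ and $g(0)\ne0$. The orthogonality relations give $\mathbb{E}[g\Psi_I]=g(0)$. On the other hand, only the term $s=0$ survives in Lemma \ref{lemma:moments}, which gives $\mathbb{E}[g\Psi_I]=g(0)\Vol_I/\Vol$. Hence $\Vol_I=\Vol$, contradicting $L\ge1$.

Next, substitute $x=(1-p^{-2})n+\zeta\sqrt n$ in Eq.~\eqref{eq:lloydgf} and replace $y$ by $y/\sqrt n$. Expanding the logarithm shows that, as $n\to\infty$, the series converges coefficientwise to
\begin{equation*}
\exp\bigl(-p^2\zeta y-\tfrac12(p^2-1)y^2\bigr).
\end{equation*}
So $n^{-t/2}\Psi_I(x)$, as a polynomial in $\zeta$, converges to a rescaled Hermite polynomial of degree $t$, which has simple zeros. Therefore the $t$ zeros of $\Psi_I$ are at mutual distance at least $2\gamma\sqrt n$, for some $\gamma=\gamma(p,t)>0$.

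Each zero has at most one integer at distance less than $1/2$. Since $|\mathcal X|\ge t+1$, some $x\in\mathcal X$ is at distance at least $1/2$ from every zero. It is also at distance at least $\gamma\sqrt n$ from all the zeros but at most one. The leading coefficient of $\Psi_I$ has absolute value $T^2/t!$, so
\begin{equation*}
|\Psi_I(x)|\ge\frac{T^2}{2\,t!}\bigl(\gamma\sqrt n\bigr)^{t-1}.
\end{equation*}
Comparing with Eq.~\eqref{eq:small} gives the bound.
\end{proof}

\subsection{Qubits and ququarts}

The smallest case is $p=t=2$. Here a perfect code corrects any two qubit errors or any one ququart error, and Theorem \ref{thm:criterion} reaches much smaller cores than Theorem \ref{thm:main} does.

\begin{theorem}\label{thm:ququarts}
Consider $4$-perfect codes in $(\mathbb{C}^2)^{\otimes n}\otimes(\mathbb{C}^4)^{\otimes L}$ with $n,L\ge1$.
\begin{enumerate}
\item If $n$ is even, such a code exists for some $L$ if and only if $n\equiv0,1$ or $2\pmod5$. In that case one exists for every sufficiently large $L$ such that $1+3n+9\binom n2+15L$ is a power of two.
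\item If $n$ is odd and $n\le13$, no such code exists for any $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\Vol_I=1+3n+9\binom n2$, which is congruent to $1$ modulo $3$ and to $1+n+2n^2$ modulo $5$. For $n\equiv0,1,2,3,4\pmod5$, its residue modulo $15$ is thus $1,4,1,7,7$, respectively. The powers of two have residues $1,2,4,8$. So $\Vol$ is a power of two for infinitely many $L$ when $n\equiv0,1,2\pmod5$, and for no $L$ otherwise.

Writing $1+3y=(1-y)+4y$ in Eq.~\eqref{eq:lloydgf} gives
\begin{equation*}
\Psi_I(x)=\binom{n-1}2-4(n-x)(n-2)+16\binom{n-x}2.
\end{equation*}
The congruence $\Psi_I(x)\equiv\Psi_I(0)\pmod{16}$ is therefore equivalent to
\begin{equation}\label{eq:mod4}
(n-2)\,x\equiv0\pmod4.
\end{equation}

If $n\equiv2\pmod4$, this holds for every $x$, and the identity map on $\cP_I$ is admissible. If $4$ divides $n$ and $n\equiv0,1,2\pmod5$, then $n$ is $12$, $16$ or $20$ plus a multiple of $20$. In each of these three lengths there is a self-dual additive quaternary code with even weights and minimum distance at least six. For length $12$ it is the dodecacode \cite{CRSS}, and for the others we take Hermitian self-dual $[16,8,6]$ and $[20,10,8]$ codes \cite{RainsSloane}. Let $\mathcal C\subseteq\cP_I$ be a direct sum of such codes. The quotient map $\cP_I\to\cP_I/\mathcal C$ has $\{s_\lambda\}=\mathcal C$, and it is admissible by Eq.~\eqref{eq:mod4}. Theorem \ref{thm:criterion} now gives the first statement.

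For odd $n$, Theorem \ref{thm:lloyd} and Eq.~\eqref{eq:mod4} show that the distribution $\mu$ of Lemma \ref{lemma:moments} is supported on multiples of four. The values $n=3,9,13$ have been excluded modulo $5$. For $n=1,5,7$, the polynomial $x^2(x-4)^2$ vanishes on the support of $\mu$ but has positive binomial mean. For $n=11$, the mean of $\mu$ is at most $8$, whereas the binomial mean is $33/4$. Each of these cases contradicts Lemma \ref{lemma:moments}.
\end{proof}

\begin{example}
The case $n=2$ only splits one ququart of a single-error-correcting code into two qubits. The first case of a new kind is $n=6$, where $\Vol_I=154$. For every sufficiently large $r\equiv2\pmod4$, there is a perfect code on six qubits and $L=(2^r-154)/15$ ququarts, of dimension $K=2^{6+2L-r}$. It corrects errors on each of the fifteen pairs of qubits.

With five qubits we have $\Vol_I=106$, and the integrality condition also holds for infinitely many $L$. Nevertheless, no perfect code exists. Some lower bound on the multiplicities is therefore needed in Theorem \ref{thm:main}.
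\end{example}

\section{Conclusions}

We have shown that the restriction of perfect quantum codes to a single error does not survive the passage to mixed dimensions. When the local dimensions are powers of one prime, the threshold is the largest of them, and the multiplicities lie in the range of Theorem \ref{thm:main}, the mixed-dimensional Hamming bound is attained exactly when the integrality of the code dimension allows it. Moreover, every pure stabilizer code of the right distance over these dimensions is a shortening of a perfect code.

The construction has limits. The constants in it are large, and we have not found the smallest number of large parties in any of the new cases. It would be interesting to know whether six qubits and $58$ ququarts, corresponding to $r=10$ above, carry a perfect code. For the local dimensions $p$ and $p^t$, the least possible growth exponent of $L$ in terms of $n$ lies between $(t-1)/2$ and $2t$, and its value remains open.

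Our method also relies on an error on one large party exhausting the threshold, and on all dimensions being powers of the same prime. It does not decide whether a perfect code can correct errors on every pair of its parties, or whether a perfect code can combine qubits with qutrits.

\begin{thebibliography}{99}

\bibitem{BallZhang} S. Ball and R. Zhang, Error-correcting codes and absolutely maximally entangled states for mixed dimensional Hilbert spaces, arXiv:2510.17231.

\bibitem{GLB} D. Gonz\'alez-Lociga and S. Ball, Mixed-dimensional quantum MacWilliams identity: Bounds for codes and absolutely maximally entangled states in heterogeneous systems, Phys. Rev. A \textbf{114}, 022464 (2026), arXiv:2604.25790.

\bibitem{EkertMacchiavello} A. Ekert and C. Macchiavello, Quantum error correction for communication, Phys. Rev. Lett. \textbf{77}, 2585 (1996).

\bibitem{CRSS} A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane, Quantum error correction via codes over GF(4), IEEE Trans. Inf. Theory \textbf{44}, 1369 (1998).

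\bibitem{BierbrauerEdel} J. Bierbrauer and Y. Edel, Quantum twisted codes, J. Combin. Des. \textbf{8}, 174 (2000).

\bibitem{Ketkar} A. Ketkar, A. Klappenecker, S. Kumar, and P. K. Sarvepalli, Nonbinary stabilizer codes over finite fields, IEEE Trans. Inf. Theory \textbf{52}, 4892 (2006).

\bibitem{LiXing} Z. Li and L. Xing, No more perfect codes: Classification of perfect quantum codes, arXiv:0907.0049.

\bibitem{Lee} J. Guo, Y. Han, A. Chakraborty, S. P. Jain, T. Liu, V. V. Albert, and A. Lucas, Quantum codes in the Lee metric, arXiv:2610.04834.

\bibitem{HerzogSchonheim} M. Herzog and J. Sch\"onheim, Linear and nonlinear single-error-correcting perfect mixed codes, Inf. Control \textbf{18}, 364 (1971).

\bibitem{EtzionGreenberg} T. Etzion and G. Greenberg, Constructions for perfect mixed codes and other covering codes, IEEE Trans. Inf. Theory \textbf{39}, 209 (1993).

\bibitem{Bezzateev} S. Bezzateev and N. Shekhunova, Class of generalized Goppa codes perfect in weighted Hamming metric, Des. Codes Cryptogr. \textbf{66}, 391 (2013).

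\bibitem{AvgustinovichKrotov} S. V. Avgustinovich and D. S. Krotov, Embedding in a perfect code, J. Combin. Des. \textbf{17}, 419 (2009).

\bibitem{HKK} T. Honold, M. Kiermaier, and S. Kurz, Partial spreads and vector space partitions, in \textit{Network Coding and Subspace Designs} (Springer, 2018), pp. 131--170, arXiv:1611.06328.

\bibitem{KSS} P. Keevash, A. Sah, and M. Sawhney, The existence of subspace designs, arXiv:2212.00870.

\bibitem{BallCentellesHuber} S. Ball, A. Centelles, and F. Huber, Quantum error-correcting codes and their geometries, arXiv:2007.05992.

\bibitem{Heden} O. Heden, A generalized Lloyd theorem and mixed perfect codes, Math. Scand. \textbf{37}, 13 (1975).

\bibitem{Beutelspacher} A. Beutelspacher, Partial spreads in finite projective spaces and partial designs, Math. Z. \textbf{145}, 211 (1975).

\bibitem{Sin} P. Sin, The elementary divisors of the incidence matrices of points and linear subspaces in $P^n(\F_p)$, J. Algebra \textbf{232}, 76 (2000).

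\bibitem{Ward} H. N. Ward, Divisible codes---a survey, Serdica Math. J. \textbf{27}, 263 (2001).

\bibitem{Katz} N. M. Katz, On a theorem of Ax, Amer. J. Math. \textbf{93}, 485 (1971).

\bibitem{Bannai} E. Bannai, On perfect codes in the Hamming schemes $H(n,q)$ with $q$ arbitrary, J. Combin. Theory Ser. A \textbf{23}, 52 (1977).

\bibitem{RainsSloane} E. M. Rains and N. J. A. Sloane, Self-dual codes, in \textit{Handbook of Coding Theory} (Elsevier, 1998), pp. 177--294.

\end{thebibliography}

\end{document}
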